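# Playing against noisy observations of Nature: necessary and sufficient conditions and the exact order of the regret

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Suppose that one game is played many times between Nature and a player. Nature fixes an arbitrary sequence of moves $\vartheta_1,\vartheta_2,\dots$ in advance. After the $k$-th play the player observes $\vartheta_k+h_k$, where the errors $h_k$ are independent and identically distributed. His regret $R_n$ is the difference between his total loss in $n$ plays and the total loss of the best constant action.

The simplest procedure is to choose at each step a best reply to the mean of the past observations. Without errors this can give linear regret. The errors thus spoil the player's information but also protect him. We ask for which error laws the procedure succeeds, and how fast.

Hannan [1] obtained expected regret $O(\sqrt n)$ by randomizing the past moves artificially. Samuel [2] carried the method over to statistical problems, and Van Ryzin [3] dispensed with the randomization for finite loss matrices. Jílovec and Šubert [4, Theorem 3] admitted an arbitrary set of actions. They proved $|\mathsf ER_n|=O(\sqrt n)$ for two moves of Nature, regular strategies, and nondegenerate centred errors with a finite third moment. They expected the restriction to two moves to be removable.

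Jílovec went on to study procedures based on unbiased estimates [5] and almost sure convergence of the losses [6]. (I have seen only the opening pages of these two papers, and claim no priority for sufficient conditions with finitely many moves and well-behaved errors.) Vardeman [7] treated finitely many moves with artificial randomization.

In online learning the procedure is a form of following the perturbed leader [8]. The closest results are those of Devroye, Lugosi and Neu [9], for coin-tossing and Gaussian random walks, and of Abernethy, Lee, Sinha and Tewari [10], for Gaussian smoothing. Li and Tewari [11] analyse another discrete perturbation, and [12–14] design perturbations suited to all bounded losses at once. These works give guarantees for particular perturbations. I know of no earlier characterization of the successful error laws.

Here the error law is arbitrary and need not have a mean. Nature's moves form a bounded set in a separable Banach space, and the losses are affine with uniformly bounded coefficients. Put $H_n=h_1+\dots+h_n$ and
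$$\rho_n=\mathsf E\min(\|H_n\|,n).$$
Let $W_n$ be the supremum of $\mathsf E|R_n|$ over all such games and all sequences of moves. We prove the following.

* For finitely many moves, $W_n$ has exactly the order $\rho_n$, unless the errors lie in a hyperplane, in which case it is linear. It is $O(\sqrt n)$ if and only if the errors lie in no hyperplane and have mean zero and finite variance (Theorem 5).
* In general, $W_n=o(n)$ if and only if the set of moves is totally bounded, the errors are nondegenerate along it, and $H_n/n\to0$ in probability (Theorem 3).
* For a totally bounded set of moves and such nondegenerate errors, $R_n/n\to0$ almost surely, in all games and against all sequences, if and only if the errors are integrable and centred (Theorem 4).

These results follow from dimension-free bounds (Theorems 1 and 2). They remove from [4, Theorem 3] the restriction to two moves, the third moment and the regularity of the strategies, and they put the absolute value inside the expectation. They concern the stated procedure, not the minimax regret over all procedures.

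The proof uses no normal approximation. It combines the reverse martingale identity [4, (14)] with a bound on second differences of convex functions. That bound is a counterpart, for arbitrary laws, of the Gaussian Hessian estimates in [10].

## II. PREREQUISITES

Let $B$ be a separable real Banach space, and let $D$ and $D^*$ be the closed unit balls of $B$ and $B^*$. Nature's moves form a set $X\subset D$ with at least two points. A *game* is a nonempty set $A$ of actions with a loss
$$w(x,a)=v(a)+\langle u(a),x\rangle,\qquad |v(a)|\le1,\quad u(a)\in D^*,\quad x\in B.$$
The Bayes loss $\Phi(x)=\inf_a w(x,a)$ is concave and 1-Lipschitz.

For $m+1$ moves we take $B=\ell_1^m$ and $X=\{0,\mathbf e_1,\dots,\mathbf e_m\}$. Every loss on $X\times A$ with values in $[0,1]$ then extends affinely to a game. The case $m=1$ is, up to scaling, the model of [4].

A *strategy* is a map $b:B\to A$ such that $w(z,b(x))$ is Borel in $x$ for every $z$. It is *$\varepsilon$-optimal* if $w(x,b(x))\le\Phi(x)+\varepsilon$ for all $x$, and *optimal* if this holds with $\varepsilon=0$.

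Let $h,h_1,h_2,\dots$ be independent, identically distributed $B$-valued variables, and let $\mathcal F_k=\sigma(h_1,\dots,h_k)$. For a nonrandom sequence $\vartheta_k\in X$ write
$$\bar\vartheta_k=\frac1k\sum_{j\le k}\vartheta_j,\qquad \bar h_k=\frac{H_k}k,\qquad \bar y_k=\bar\vartheta_k+\bar h_k .$$
The player starts with any fixed $a_1$ and then plays $a_{k+1}=b_k(\bar y_k)$, where $b_k$ is $\varepsilon_k$-optimal. We put
$$R_n=\sum_{k=1}^n w(\vartheta_k,a_k)-n\Phi(\bar\vartheta_n),\qquad \beta_n=\sum_{k=1}^{n-1}(k+1)\varepsilon_k .$$
Clearly $|R_n|\le4n$. The supremum defining $W_n$ is taken over all games, first actions, optimal strategies and sequences of moves.

To measure the spread of the errors, let $Z_t$ be the set of vectors $\mathsf E(\psi h)$, where $\psi$ is a real random variable with
$$|\psi|\le1,\qquad \mathsf E\psi=0,\qquad \psi=0\ \text{ on }\{\|h\|>t\}.$$
We allow $t=\infty$ when $h$ is integrable. Conditioning shows that $\psi$ may be taken to be a function of $h$. The sets $Z_t$ are convex and symmetric, and increase with $t$. They are a variant of the zonoid of a distribution [15]. For a positive integer $\lambda$ and a number $\eta\ge0$ we consider the condition
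$$X-X\subset\lambda Z_t+\eta D. \tag{S$_t$}$$

We use the following known facts.

1) Let $M_n=\max_{k\le n}\|H_k\|$. Montgomery-Smith's inequality ([16]; [17, Theorem 1.1.5]) states that, for every error law,
$$\mathsf P(M_n>t)\le 9\,\mathsf P(\|H_n\|>t/30),\qquad t\ge0. \tag{1}$$

2) $H_n/n\to0$ almost surely if and only if $\mathsf E\|h\|<\infty$ and $\mathsf Eh=0$. In that case also $\mathsf E\|H_n\|/n\to0$ [18, Chapter 7].

3) By the measurable selection theorem there is a weak\* Borel map $J:B\to D^*$ with $\langle J(x),x\rangle=\|x\|$.

4) $B$ has *cotype* $q\in[2,\infty)$ with constant $\kappa$ if $(\sum\|x_i\|^q)^{1/q}\le\kappa\,\mathsf E\|\sum s_ix_i\|$ for all finite families $(x_i)$, where the $s_i$ are independent random signs. By Khintchine's inequality, $\ell_1^m$, $\ell_1$ and Hilbert spaces have cotype 2 with an absolute constant.

## III. GENERAL THEOREMS

We begin with two lemmas. In them and in Theorem 1, $h$ is integrable and centred, and $r_k=\mathsf E\|H_k\|/k$. We write $\Delta_dG(z)=G(z+d)+G(z-d)-2G(z)$.

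**Lemma 1.** *The sequence $r_k$ is nonincreasing and $kr_k$ is nondecreasing. Let $f$ be convex and 1-Lipschitz on $B$, let $j\ge0$, and put $G(z)=\mathsf Ef(z+H_j)$. Then for every $z\in B$ and $d\in\lambda Z_\infty+\eta D$,*
$$\mathsf EG(z+h)-G(z)\le r_{j+1}, \tag{2}$$
$$\Delta_dG(z)\le2\lambda^2r_{j+1}+2\eta. \tag{3}$$

Proof: By exchangeability and independence,
$$\mathsf E(H_j\mid H_{j+1})=\tfrac j{j+1}H_{j+1},\qquad \mathsf E(H_{j+1}\mid H_j)=H_j.$$
Jensen's inequality gives both monotonicity statements, and also
$$G(z)\ge\mathsf Ef\big(z+\tfrac j{j+1}H_{j+1}\big)\ge\mathsf Ef(z+H_{j+1})-r_{j+1}.$$
This is (2).

Let $x=\mathsf E(\psi h)\in Z_\infty$. The variables $1\pm\psi$ are probability densities under which $h$ has the means $\pm x$. Since $G$ is convex, $G(z\pm x)\le\mathsf E[(1\pm\psi)G(z+h)]$. Adding the two inequalities and using (2), we get $\Delta_xG\le2r_{j+1}$ everywhere. Next,
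$$\Delta_{\lambda x}G(z)=\sum_{|i|<\lambda}(\lambda-|i|)\,\Delta_xG(z+ix),$$
and the weights add up to $\lambda^2$. As $G$ is 1-Lipschitz, (3) follows.

**Lemma 2.** *Let $u_k$ be $\mathcal F_{k-1}$-measurable with values in $D^*$, and put $N_n=\sum_{k\le n}\langle u_k,h_k\rangle$. Then $\mathsf E|N_n|\le5nr_n$.*

Proof: Put $t=nr_n$. If $t=0$ then $h=0$, so assume $t>0$. Let $\xi$ be uniform on $[-4t,4t]$ and independent of the errors. For real $x$ and $u\in D^*$ define
$$\Gamma(x)=\mathsf E|x+\xi/2|,\qquad \Gamma_u(x)=\mathsf E|x+\langle u,H_n\rangle+\xi|.$$
The second derivative of $\Gamma$ is $1/(2t)$ on $(-2t,2t)$ and zero outside.

Since $\mathsf P(\|H_n\|\le2t)\ge\frac12$, the density of $\langle u,H_n\rangle+\xi$ is at least $1/(16t)$ on $(-2t,2t)$. Hence $\Gamma_u''\ge1/(8t)$ there, and $4\Gamma_u-\Gamma$ is convex. Jensen's inequality, followed by (2) for $f(z)=\mathsf E|x+\langle u,z\rangle+\xi|$, gives
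$$\mathsf E\Gamma(x+\langle u,h\rangle)-\Gamma(x)\le4\big[\mathsf E\Gamma_u(x+\langle u,h\rangle)-\Gamma_u(x)\big]\le4r_{n+1}\le4t/n .$$
Applying this conditionally at each step, we obtain $\mathsf E|N_n|\le\mathsf E\Gamma(N_n)\le\Gamma(0)+4t=5t$.

**Theorem 1.** *Let $h$ be integrable and centred, and let $(\mathrm S_\infty)$ hold. Then for every game, every sequence of moves and $1\le l\le n$,*
$$\mathsf E|R_n-R_l|\le7nr_n+(3+2\lambda^2)\sum_{k=l}^{n-1}r_k+2\eta n+3\beta_n .$$
*The same bound holds if the moves are taken from any translate of $X$.*

Proof: We shall not use $X\subset D$, so the last statement needs no separate argument. Put
$$T_k=\sum_{j\le k}w(\vartheta_j,a_j)-k\Phi(\bar y_k).$$
Then $|R_k-T_k|\le\|H_k\|$. Fix $k\ge1$, and write $a=a_{k+1}$, $y=\bar y_k$ and $d=\vartheta_{k+1}-\bar\vartheta_k$.

A lower bound for the increments of $T$ comes from Hannan's argument. Since $w$ is affine,
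$$w(\vartheta_{k+1},a)+\langle u(a),h_{k+1}\rangle=(k+1)w(\bar y_{k+1},a)-kw(y,a).$$
Therefore
$$T_{k+1}-T_k\ge-\langle u(a_{k+1}),h_{k+1}\rangle-k\varepsilon_k. \tag{4}$$

For an upper bound, note that $\vartheta_{k+1}=y+d-\bar h_k$ and $w(y+d,a)=(k+1)w(y,a)-kw(y-d/k,a)$. Thus
$$w(\vartheta_{k+1},a)\le(k+1)\Phi(y)-k\Phi(y-d/k)+(k+1)\varepsilon_k+\|\bar h_k\|.$$
Also $\bar y_{k+1}=y+(d+h_{k+1}-\bar h_k)/(k+1)$. The Lipschitz property and the concavity of $\Phi$ give
$$(k+1)\Phi(\bar y_{k+1})\ge k\Phi\big(y+(d+h_{k+1})/k\big)+\Phi(y)-\|\bar h_k\|.$$
Let $f(s)=-k\Phi(s/k)$, which is convex and 1-Lipschitz. The last two inequalities yield
$$T_{k+1}-T_k\le U_k+2\|\bar h_k\|+(k+1)\varepsilon_k, \tag{5}$$
where
$$U_k=f(ky+d+h_{k+1})+f(ky-d)-2f(ky).$$

Let $0\le j\le k$. Put $z=k\bar\vartheta_k+H_{k-j}$ and $G(\cdot)=\mathsf Ef(\cdot+H_j)$. Then $\mathsf E(U_k\mid\mathcal F_{k-j})$ is the value at $z$ of the function
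$$\big[\mathsf EG(\cdot+d+h)-G(\cdot+d)\big]+\Delta_dG(\cdot).$$
The vector $d$ is an average of points of $X-X$, so it lies in the convex set $\lambda Z_\infty+\eta D$. By Lemma 1,
$$\mathsf E(U_k\mid\mathcal F_{k-j})\le(1+2\lambda^2)r_{j+1}+2\eta. \tag{6}$$

Put $Y=T_n-T_l$. From (5), and (6) with $j=k$,
$$\mathsf EY\le(3+2\lambda^2)\sum_{k=l}^{n-1}r_k+2\eta n+\beta_n .$$
By (4), $Y\ge-N-\beta_n$, where $N=\sum_{k=l+1}^n\langle u(a_k),h_k\rangle$ is centred. Lemma 2 gives $2\mathsf EY^-\le\mathsf E|N|+2\beta_n\le5nr_n+2\beta_n$. The theorem follows from $|Y|=Y+2Y^-$ and $\mathsf E\|H_l\|+\mathsf E\|H_n\|\le2nr_n$.

From now on the error law is arbitrary.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For every error law and $n\ge2$,*
$$W_n\ge c\,\operatorname{diam}(X)\,\rho_n .$$
*This remains true with $\mathsf ER_n$ in place of $\mathsf E|R_n|$ in the definition of $W_n$.*

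*(b) If $(\mathrm S_n)$ holds, then for every game and every sequence of moves,*
$$\mathsf E|R_n|\le C\,(1+\lambda^2\rho_nL_n)+2\eta n+3\beta_n,\qquad L_n=1+\log(n/\rho_n),$$
*where $\rho_nL_n=0$ if $\rho_n=0$. If $B$ has cotype $q$ with constant $\kappa$, then $L_n$ may be replaced by $q\kappa$.*

Proof: (a) Take distinct $x^0,x^1\in X$, and put $g=x^1-x^0$, $\delta=\|g\|\le2$ and $u_0=J(g)$. Consider the game
$$A=\{u_0\}\cup\tfrac12D^*,\qquad w(x,a)=-\langle a,x-x^0\rangle .$$
An optimal strategy chooses $u_0$ if $\langle u_0,x-x^0\rangle\ge\frac12\|x-x^0\|$, and $\frac12J(x-x^0)$ otherwise.

Let Nature play $x^0$ in the first $\nu=\lceil n/2\rceil$ steps and $x^1$ afterwards. Then
$$R_n=\sum_{j=0}^{n-\nu-1}\big(\delta-\langle a_{\nu+j+1},g\rangle\big).$$
Each term is nonnegative, and is at least $\delta/2$ unless the action is $u_0$.

The action $a_{\nu+j+1}$ maximizes $\langle a,jg+H_{\nu+j}\rangle$. If $\langle u_0,H_{\nu+j}\rangle\le0$ and $\|H_{\nu+j}\|>6j$, then
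$$\langle u_0,jg+H_{\nu+j}\rangle\le j\delta<\tfrac12\|jg+H_{\nu+j}\|,$$
so this action is not $u_0$. Repeating the construction with $x^0$ and $x^1$ interchanged and with $-u_0$ in place of $u_0$ covers the case $\langle u_0,H_{\nu+j}\rangle\ge0$. In one of the two games, therefore,
$$\mathsf ER_n\ge\frac\delta4\sum_{j=0}^{n-\nu-1}\mathsf P(\|H_{\nu+j}\|>6j).$$

For $n/2\le k\le n$, inequality (1) gives
$$\mathsf P(\|H_n\|>t)\le2\mathsf P(M_k>t/2)\le18\,\mathsf P(\|H_k\|>t/60).$$
The last sum is consequently at least
$$\frac1{18}\sum_{j=0}^{n-\nu-1}\mathsf P(\|H_n\|>360j)\ge\frac1{6480}\int_0^{360(n-\nu)}\mathsf P(\|H_n\|>t)\,dt\ge\frac{\rho_n}{6480}.$$
Letting $\delta$ approach $\operatorname{diam}(X)$ proves (a).

(b) Put $\rho^*=\mathsf E\min(M_n,n)$. By (1), $\rho_n\le\rho^*\le270\rho_n$. If $\rho^*>n/6$, the assertion follows from $|R_n|\le4n$. So assume $\rho^*\le n/6$.

Let $h_k'=h_k1_{\{\|h_k\|\le n\}}$, and mark by a prime all quantities formed from these errors. The event $\Omega_0$ that $h_k'\ne h_k$ for some $k\le n$ satisfies
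$$\mathsf P(\Omega_0)\le\mathsf P(M_n>n/2)\le2\rho^*/n.$$
Hence $p=\mathsf P(M_n'>n)\le3\rho^*/n\le\frac12$.

We now use Hoffmann-Jørgensen's stopping argument. When $\|H_k'\|$ first exceeds $t$, it is at most $t+n$. So $\mathsf P(M_n'>t+2n)\le p\,\mathsf P(M_n'>t)$, and
$$\mathsf EM_n'\le\rho^*+n\mathsf P(\Omega_0)+2n\sum_{i\ge1}p^i\le15\rho^*.$$
Put $\mu=\mathsf Eh'$ and $\tilde h_k=h_k'-\mu$, and mark by a tilde the quantities formed from the $\tilde h_k$. We have
$$n\|\mu\|\le15\rho^*,\qquad \tau:=\mathsf E\|\tilde H_n\|\le30\rho^*.$$

If $\psi$ is admissible in the definition of $Z_n$, then $\mathsf E(\psi h)=\mathsf E(\psi\tilde h)$. Thus $\tilde h$ satisfies $(\mathrm S_\infty)$.

The moves $\vartheta_k+\mu$ with errors $\tilde h_k$ produce the same observations, and hence the same actions, as the moves $\vartheta_k$ with errors $h_k'$. The two regrets at time $k$ differ by at most $2k\|\mu\|$. Apply Theorem 1 to the former play, with $l=\lfloor\rho_n\rfloor+1\le n$. Since $|R_l'|\le4l$, we obtain
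$$\mathsf E|R_n|\le4n\mathsf P(\Omega_0)+4l+4n\|\mu\|+7\tau+5\lambda^2\sum_{k=l}^{n-1}\tilde r_k+2\eta n+3\beta_n .$$
The first four terms total at most $C(1+\rho_n)$. As $\tilde r_k\le\tau/k$, the sum is at most $\tau L_n$. This proves the first bound.

Now let $B$ have cotype $q$. For $k\le n$, let $\xi_1,\dots,\xi_K$ be the sums of the $\tilde h_i$ over $K=\lfloor n/k\rfloor\ge n/(2k)$ consecutive blocks of length $k$. Then
$$K^{1/q}\,\mathsf E\|\tilde H_k\|\le\mathsf E\Big(\sum\|\xi_i\|^q\Big)^{1/q}\le\kappa\,\mathsf E\Big\|\sum s_i\xi_i\Big\|\le2\kappa\tau .$$
The last step holds because, given the signs, $\sum s_i\xi_i$ is a difference of two sums of at most $n$ of the $\tilde h_i$. Therefore
$$\sum_{k\le n}\tilde r_k\le2\kappa\tau\sum_{k\le n}\frac{(2k/n)^{1/q}}k\le4q\kappa\tau,$$
which completes the proof.

**Remark 1.** The logarithm in (b) cannot be omitted for general $B$. Let $B=c_0$, with coordinates $x(0),x(1),\dots$, and let $X=\{0,\mathbf e_0\}$. Given $n\ge2$, put $K=\lceil\sqrt n\,\rceil$ and
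$$h=s\,\mathbf e_0+Ks'\mathbf e_I,$$
where $s,s'$ are random signs, $I$ is uniform on $\{1,\dots,n^3\}$, and all three are independent. The choice $\psi=s$ gives $(\mathrm S_n)$ with $\lambda=1$ and $\eta=0$. With probability at least $1-1/n$ the indices $I_1,\dots,I_n$ are distinct, so $\rho_n\le4\sqrt n$.

Allow one action with zero loss. For every $T\subset\{1,\dots,n^3\}$ with $|T|\ge K$ and all signs $(\sigma_i)_{i\in T}$, allow an action with loss
$$\frac K{2|T|}-\frac1{|T|}\sum_{i\in T}\sigma_ix(i).$$
Let Nature always play $0$. Then $\Phi(0)=0$ and all losses incurred are nonnegative.

If the indices are distinct and $K\le k<n$, the least loss at $\bar y_k$ among actions with $|T|=t$ is $K/(2t)-K\min(t,k)/(tk)$. Its minimum is negative and is attained only at $t=k$. The player therefore loses $K/(2k)$ in the next play. Thus $\mathsf ER_n\ge\frac14K\log(n/K)$, which is of order $\sqrt n\log n$.

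## IV. APPLICATION TO CONSISTENCY AND RATES

Consider the following conditions.

(C1) $X$ is totally bounded.

(C2) Every $u\in B^*$ with $\langle u,h\rangle=0$ a.s. is constant on $X$.

(C3) $H_n/n\to0$ in probability.

**Theorem 3.** *$W_n=o(n)$ if and only if (C1), (C2) and (C3) hold. If (C1) or (C2) fails, then $\liminf W_n/n>0$.*

Proof: Assume the three conditions. The union $\Lambda$ of the sets $\lambda Z_t$, over all $\lambda$ and all finite $t$, is a linear space. Let $u\in B^*$ annihilate $\Lambda$. For $t$ with $\mathsf P(\|h\|\le t)>0$ put
$$\psi=(\langle u,h\rangle-c_t)1_{\{\|h\|\le t\}},$$
with the constant $c_t$ chosen so that $\mathsf E\psi=0$. Then $\mathsf E(\psi h)\in\Lambda$, and $0=\langle u,\mathsf E(\psi h)\rangle=\mathsf E\psi^2$. Letting $t\to\infty$, we see that
$$u\text{ annihilates }\Lambda\ \Longrightarrow\ \langle u,h\rangle\text{ is a.s. constant}. \tag{7}$$

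The constant is zero by (C3), so $u$ vanishes on $X-X$ by (C2). By the Hahn–Banach theorem, $X-X$ lies in the closure of $\Lambda$. Together with (C1), this shows that for every $\eta>0$ the condition $(\mathrm S_t)$ holds with some $\lambda$ and some finite $t$.

Condition (C3) means that $\rho_n/n\to0$, and then $\rho_nL_n/n\to0$. Theorem 2(b) gives $\limsup W_n/n\le2\eta$, and $\eta$ is arbitrary.

The necessity of (C3) follows from Theorem 2(a).

Suppose that (C1) or (C2) fails. We claim that there is $\delta>0$ such that, for every $\gamma>0$, some $u\in D^*$ and $x^0,x^1\in X$ satisfy
$$\langle u,x^1-x^0\rangle\ge\delta,\qquad \mathsf P(|\langle u,h\rangle|>\gamma)\le\gamma. \tag{8}$$
This is clear if (C2) fails.

If (C1) fails, choose $\delta$ so that $X$ has no finite cover by balls of radius $2\delta$. By separability there is a finite-dimensional subspace $F$ with $\mathsf P(\operatorname{dist}(h,F)>\gamma)\le\gamma$. Fix $x^0\in X$. Some $x^1\in X$ has $\operatorname{dist}(x^1-x^0,F)\ge\delta$, since otherwise $X$ would lie within $\delta$ of a bounded subset of $x^0+F$. The Hahn–Banach theorem supplies a functional $u\in D^*$ that vanishes on $F$ and satisfies (8).

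Put $\alpha=1/\sqrt2$. Given $n$, choose $\gamma\le n^{-2}$ with $n\gamma<\delta\min_{k\le n}\operatorname{dist}(k\alpha,\mathbb Z)$, and take $u,x^0,x^1$ from (8). With $x^*=x^0+\alpha(x^1-x^0)$, consider the game
$$A=\{-1,1\},\qquad w(x,a)=-a\langle u,x-x^*\rangle,\qquad a_1=-1.$$
Let $\sigma_k=\sum_{j\le k}\langle u,\vartheta_j-x^*\rangle$, with $\sigma_0=0$. Nature plays $\vartheta_{k+1}=x^0$ if $\sigma_k>0$, and $x^1$ otherwise. Then $|\sigma_k|\ge\delta\operatorname{dist}(k\alpha,\mathbb Z)>n\gamma$ for $1\le k\le n$.

With probability at least $1-1/n$ we have $|\langle u,h_k\rangle|\le\gamma$ for all $k\le n$. On this event $a_{k+1}=\operatorname{sgn}\sigma_k$ for $1\le k<n$, and each play costs at least $(1-\alpha)\delta>\delta/4$. Since $\Phi\le0$, we conclude that $W_n\ge\delta(n-1)/4$.

**Theorem 4.** *Let (C1) hold. The following statements are equivalent.*

*(i) $R_n/n\to0$ a.s. for every game, every first action, all optimal strategies and every sequence of moves.*

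*(ii) (C2) holds, $\mathsf E\|h\|<\infty$ and $\mathsf Eh=0$.*

*Under (ii), the convergence also holds for $\varepsilon_k$-optimal strategies with $\beta_n=o(n)$.*

Proof: Assume (ii). Then $\bar h_k\to0$ a.s. and $r_k\to0$. As in the preceding proof, for every $\eta>0$ the condition $(\mathrm S_\infty)$ holds with some $\lambda$.

Let $\xi_k$ be $\mathcal F_{k+1}$-measurable with $|\xi_k|\le\|h_{k+1}\|+4$. We claim that for every fixed $j\ge0$,
$$\frac1n\sum_{k=j+1}^n\big(\xi_k-\mathsf E(\xi_k\mid\mathcal F_{k-j})\big)\to0\quad\text{a.s.} \tag{9}$$
For $j=0$, put $\xi_k'=\xi_k1_{\{\|h_{k+1}\|\le k\}}$. Almost surely $\xi_k'=\xi_k$ for all large $k$. Moreover,
$$|\mathsf E(\xi_k-\xi_k'\mid\mathcal F_k)|\le\mathsf E\big[(\|h\|+4)1_{\{\|h\|>k\}}\big]\to0,\qquad \sum_k\frac{\mathsf E\xi_k'^2}{k^2}<\infty.$$
The martingale convergence theorem and Kronecker's lemma give (9). For $j>0$ one adds the $j$ bounded martingale difference sequences $\mathsf E(\xi_k\mid\mathcal F_{k-i})-\mathsf E(\xi_k\mid\mathcal F_{k-i-1})$, $0\le i<j$, whose averages also tend to zero.

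By (4) and (9), $\liminf T_n/n\ge0$. Since $|U_k|\le\|h_{k+1}\|+4$, the relations (5), (6) and (9) give
$$\limsup T_n/n\le(1+2\lambda^2)r_{j+1}+2\eta\quad\text{a.s.}$$
Let $j\to\infty$ and then $\eta\to0$. As $|R_n-T_n|\le\|H_n\|=o(n)$, we obtain $R_n/n\to0$ a.s.

Assume (i). If (C2) failed, the two-action game of the preceding proof, with $\langle u,h\rangle=0$ a.s., would give $R_n\ge\delta n/4$ for all $n$. So (C2) holds.

Fix $x^0\in X$ and $\epsilon\in(0,1]$. Take an action $o$ with zero loss, and actions $a\in D^*$ with loss $\frac12(\epsilon-\langle a,x-x^0\rangle)$. It is optimal to choose $J(x-x^0)$ if $\|x-x^0\|>\epsilon$, and $o$ otherwise. If $a_1=o$ and Nature always plays $x^0$, then
$$R_n=\tfrac\epsilon2\,\#\{k<n:\|H_k\|>\epsilon k\}. \tag{10}$$
By (i) and bounded convergence, the average of $\mathsf P(\|H_k\|>\epsilon k)$ over $n\le k\le2n$ tends to zero. For these $k$, inequality (1) gives $\mathsf P(M_n>60\epsilon n)\le9\,\mathsf P(\|H_k\|>\epsilon k)$. As $\epsilon$ is arbitrary, $M_n/n\to0$ in probability.

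Consider the events
$$A_n=\{\|H_n\|>3\epsilon n\},\qquad A_n'=\Big\{\max_{j\le n}\|H_{n+j}-H_n\|\le\epsilon n\Big\}.$$
On $A_n\cap A_n'$ we have $\|H_k\|>\epsilon k$ for all $n\le k\le2n$. By (10) and (i), almost surely only finitely many of these intersections occur.

The event $A_n'$ is independent of $\mathcal F_n$, and has probability at least $\frac12$ for large $n$. Decomposing according to the first $n\ge n_0$ at which $A_n$ occurs, we get
$$\mathsf P\Big(\bigcup_{n\ge n_0}A_n\Big)\le2\,\mathsf P\Big(\bigcup_{n\ge n_0}(A_n\cap A_n')\Big)\to0\qquad(n_0\to\infty).$$
Hence $H_n/n\to0$ a.s., and (ii) follows from fact 2) of Section II.

**Theorem 5.** *Let Nature have $m+1$ moves, so that $B=\ell_1^m$ and $X=\{0,\mathbf e_1,\dots,\mathbf e_m\}$.*

*(a) If the law of $h$ is concentrated on an affine hyperplane, then $\liminf W_n/n>0$.*

*(b) Otherwise $(\mathrm S_t)$ holds with $\eta=0$ for some $\lambda$ and some finite $t$. For $n\ge\max(2,t)$,*
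$$c\,\rho_n\le W_n\le C\,(1+\lambda^2\rho_n),$$
*where $c$ and $C$ are absolute constants. In particular, $W_n$ has exactly the order $\rho_n$.*

*(c) $W_n=O(\sqrt n)$ if and only if the law of $h$ is concentrated on no affine hyperplane, $\mathsf E\|h\|^2<\infty$ and $\mathsf Eh=0$.*

Proof: (a) Let $\langle u,h\rangle=\theta$ a.s., with $\|u\|=1$. If $\theta=0$, then (C2) fails and Theorem 3 applies. If $\theta\ne0$, then $\rho_n\ge n\min(|\theta|,1)$ and Theorem 2(a) applies.

(b) By (7), no nonzero functional annihilates $\Lambda$. So $\Lambda=B$, and the finite set $X-X$ lies in some $\lambda Z_t$. The bounds follow from Theorem 2, because $\ell_1^m$ has cotype 2 with an absolute constant. The additive constant does not affect the order, since $\rho_n\ge\rho_1/270>0$ by (1).

(c) The stated conditions give $\rho_n\le\mathsf E\|H_n\|=O(\sqrt n)$, so they are sufficient by (b).

Conversely, let $W_n=O(\sqrt n)$. By (a) and (b), the law lies in no hyperplane and $\rho_n\le K\sqrt n$ for some $K$. Let $\varphi$ be the characteristic function of a coordinate of $h$, and put $s=1/(2K)$. For $s\sqrt n\ge2$,
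$$|1-\varphi(s/\sqrt n)^n|\le\mathsf E\min\big(2,s\|H_n\|/\sqrt n\big)\le s\rho_n/\sqrt n\le\tfrac12 .$$
Consequently $n(1-|\varphi(s/\sqrt n)|^2)\le2\log2$. The left side equals $n\,\mathsf E(1-\cos(s\xi/\sqrt n))$, where $\xi$ is the difference of two independent copies of the coordinate. Fatou's lemma gives $\mathsf E\xi^2<\infty$, and so $\mathsf E\|h\|^2<\infty$. Finally, $\mathsf Eh=0$ because $\rho_n=o(n)$.

**Remark 2.** For $m=1$, $\mathsf Eh=0$ and $0<\mathsf Eh^2=\sigma^2<\infty$, take $\psi=\frac12(\operatorname{sgn}h-\mathsf E\operatorname{sgn}h)$. This gives $(\mathrm S_\infty)$ with $\eta=0$ and $\lambda=\lceil2/\mathsf E|h|\rceil$. Theorem 1 with $l=1$ yields
$$\mathsf E|R_n|\le4+(13+4\lambda^2)\,\sigma\sqrt n+3\beta_n ,$$
which contains [4, Theorem 3].

**Remark 3.** The factor $\lambda^2$ has the right order. Let $m=1$, and let $h$ be centred normal with standard deviation $\sigma\le1$. Then $\lambda$ can be taken of order $1/\sigma$, and $\rho_n\le\sigma\sqrt n$. In the game $w(x,a)=-a(x-\frac12)$, $a=\pm1$, with $a_1=-1$, the moves $1,0,1,0,\dots$ give
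$$\mathsf ER_n\ge\tfrac12\sum_{k<n,\ k\text{ odd}}\mathsf P(|H_k|<\tfrac12).$$
For $n\ge2\sigma^{-2}$ this is at least a constant multiple of $\sqrt n/\sigma$.

**Remark 4.** With finitely many moves and symmetric $\alpha$-stable errors lying in no hyperplane, $W_n$ has the order $n^{1/\alpha}$ for $1<\alpha\le2$, and the order $n$ for $\alpha\le1$. For $m=1$ and symmetric errors with $\mathsf P(|h|>t)=1/(t\log t)$ for large $t$, the weak law of large numbers holds but the strong law does not. Then $W_n=o(n)$, although almost sure convergence fails in some game.

## Summary

A player observes a fixed sequence of Nature's moves with independent, identically distributed additive errors, and replies optimally to the mean of his observations. Suppose that Nature has finitely many moves and that the errors lie in no hyperplane. Then the worst expected absolute regret, over all action sets with uniformly bounded losses, has exactly the order $\mathsf E\min(\|h_1+\dots+h_n\|,n)$. It is $O(\sqrt n)$ precisely for centred errors of finite variance.

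For a bounded set of moves in a separable Banach space and affine losses with uniformly bounded coefficients, the worst regret is $o(n)$ precisely when the set is totally bounded, the errors are nondegenerate along it, and their means tend to zero in probability. Under the first two of these conditions, almost sure convergence of the average regret to zero in all games is equivalent to the errors being integrable and centred.
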